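\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\lett}{let}

\title{The Width Needed for Invariance to Node Identifiers\\ in Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unique node identifiers (IDs) let a message-passing Graph Neural Network (GNN) see cycles, but its prediction should not depend on which IDs were drawn. Bechler-Speicher et al.\ reconciled these demands for one task: they detect triangles with three layers, of which only the last is ID-invariant, using width at least the number of nodes. We determine the resources needed for every cycle length $k$. Let $m=\lfloor (k-1)/2\rfloor$. On graphs of maximum degree $\Delta$, a network with $m+1$ layers and width $\Delta^m+2$ decides whether a node lies on a $k$-cycle, for every choice of distinct real IDs, and fewer layers cannot. Our main result is that the exponent $m$ is optimal even for much deeper networks: with $L$ piecewise analytic layers, the width must be $\Omega_k\big(\Delta^m/(L^{m+4}\log^{2m+1}\Delta)\big)$. This holds with exact real arithmetic, discontinuous activations and any number of parameters, and even if invariance is required only almost surely over random IDs.
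\end{abstract}

\section{Introduction}

Without identifiers, message-passing GNNs are bounded by the 1-Weisfeiler--Leman (1-WL) test \citep{morris,xu}, and cannot tell a node on a cycle from a node in a tree. Unique IDs, for example random features, remove this obstacle \citep{loukas,sato,rni}. They also allow the prediction to change when the IDs are redrawn.

Bechler-Speicher et al.~\citep{source} studied where this dependence should be removed. If every layer is ID-invariant, the IDs are useless. Their main positive theorem states that a three-layer network whose last layer alone is invariant can go beyond 1-WL. The example is triangle detection with hidden dimension at least $n$, the number of nodes. This motivates their regularizer ICON, which penalizes the difference between the final embeddings under two draws of the IDs. They ask whether two layers are enough, and which functions can be computed.

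The theorem leaves open how large an invariant network must be. The direct way to find a $k$-cycle is for each node to store all IDs within distance $m=\lfloor (k-1)/2\rfloor$, which takes about $\Delta^m$ coordinates. There is good reason to expect that much less would do. One real coordinate can hold any number of rounded IDs, and a deeper network could use its extra layers to choose a rounding scale, compare checksums and recheck suspected cycles. We prove that no such method lowers the exponent, unless the depth itself is polynomial in $\Delta$.

\textbf{Main Contributions:}
\begin{enumerate}
\item We extend the theorem of \citep{source} from one function to all functions that the depth permits, with width independent of $n$. For triangles, two layers of width $\Delta$ suffice (Theorem~\ref{thm:upper}). This part uses standard tools.
\item We prove a width lower bound for $k$-cycles that matches the construction up to a factor polynomial in the depth and in $\log\Delta$ (Theorem~\ref{thm:lower}). This is the main result.
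\item We deduce that the optimal width is $\Delta^{\lfloor (k-1)/2\rfloor+o(1)}$ at every sufficient depth up to $\Delta^{o(1)}$. Hence each further power of $\Delta$ in the width yields new ID-invariant functions (Corollary~\ref{cor:tight}).
\end{enumerate}

\section{Related work}

\subsection{Node identifiers in GNNs}
Random features make GNNs universal on graphs of bounded size when a small probability of error is allowed \citep{rni,gonon}; see also \citep{sato}. Nerem et al.~\citep{nerem} show that uniformly Lipschitz networks are not universal across graph sizes. We require zero error and impose no Lipschitz bound.

Apart from \citep{source}, the closest work is by Soeteman et al.~\citep{keys}, who study classifiers that are invariant to real IDs. For sum aggregation they prove that arbitrary update functions express all strongly local queries (their Theorem~5.10), and that semilinear functions with squaring express isomorphism types (Theorem~5.14). Continuous classifiers whose scores never vanish gain nothing from IDs (Theorem~5.5). These results do not determine the width that a task requires.

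\subsection{Lower bounds for message passing}
Loukas~\citep{loukas} derives depth--width bounds, including bounds for cycle detection, from distributed computing \citep{dko,kr}. Abboud et al.~\citep{fooling} prove an $\Omega(\Delta\log n)$ bandwidth bound for triangle membership, for $\Delta\le n^{1-\varepsilon}$, in the analogue of two layers. They also keep triangles and hexagons indistinguishable round by round, a strategy that our proof shares. For randomized protocols see \citep{assadi}. All these arguments count bits, so they do not apply to embeddings of unlimited precision. Counting real messages by ranks of derivatives goes back to Abelson~\citep{abelson} and Luo and Tsitsiklis~\citep{luo}.

\subsection{Tools from other areas}
Our construction is the full-information algorithm of the LOCAL model \citep{linial}, with multisets encoded by power sums \citep{deepsets}. The lower bound uses covering graphs, as in \citep{angluin}. The hard graphs come from random groups of density below $1/2$ \citep{gromov,ollivier}, and the ordering of relators by multiplicity in Lemma~\ref{lem:tied} is taken from \citep{ollivier}. We also use a closure operation in the style of \citep{shelah}, planar separators \citep{lt}, and the mass-transport principle \citep{blps}.

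\section{Theoretical analysis of invariance to IDs and width}

We state the results here and prove them in Appendix~\ref{app:proofs}.

\paragraph{Preliminaries}
Let $\mathcal G_\Delta$ be the class of finite simple graphs of maximum degree at most $\Delta\ge2$. We use the layers and the scalar IDs from the triangle construction of \citep{source}. A \emph{GNN-R} with $L$ layers starts from $h_v^{(0)}=I_v\in\R$ and computes
\[
h_v^{(l)}=\mathrm{upd}_l\Big(h_v^{(l-1)},\ \sum_{u\sim v}\mathrm{msg}_l\big(h_u^{(l-1)},h_v^{(l-1)}\big)\Big),\qquad l=1,\dots,L .
\]
Its \emph{width} $d\ge1$ is the largest dimension of an embedding $h_v^{(l)}$. The dimension of the messages is not restricted, and the network may depend on $\Delta$. The \emph{$l$-view} of $v$ is the graph, rooted at $v$, formed by the nodes within distance $l$ of $v$ and the edges with an end within distance $l-1$.

\begin{definition}[Invariant realization]
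Let $f(G,v)$ be a real-valued isomorphism-invariant node function. A GNN-R \emph{realizes} $f$ on $\mathcal G_\Delta$ if $h_v^{(L)}=f(G,v)$ for all $G\in\mathcal G_\Delta$, all $v$, and all assignments of distinct IDs. It realizes $f$ \emph{almost surely} if there is a nonempty open interval $J$ such that, for all $G$ and $v$, this equality holds for Lebesgue-almost every $I\in J^{V(G)}$.
\end{definition}

The first notion says that the last layer is correct and ID-invariant. The second is weaker. With independent uniform or Gaussian IDs, it holds for a correct model whose expected ICON regularizer is zero.

A width bound needs some regularity, since an arbitrary map can pack many reals into one. Continuity is too much to ask. If a continuous network realizes $f$, then letting all IDs tend to a common value shows that a network without IDs realizes $f$ (compare \citep{keys}). For the same reason, the margin used in the construction of \citep{source} cannot be uniform over all IDs. We use the following class, which is that of \citep{pap} up to notation.

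\begin{definition}[Piecewise analytic]
A map $\psi:\R^a\to\R^b$ is \emph{piecewise analytic} if $\R^a$ is a countable union of pieces of the following kind. A piece is cut out of an open set $O$ by finitely many conditions $g=0$ or $g>0$ with $g$ analytic on $O$, and on the piece $\psi$ agrees with a map that is analytic on $O$. A GNN-R is piecewise analytic if all its message and update maps are.
\end{definition}

The class is closed under composition and concatenation. It contains all MLPs with ReLU, threshold, sigmoid, GELU, sine or floor activations, as well as multiplication, division and sorting. It contains every semialgebraic map, because such a map is analytic on each part of a finite partition of its domain into analytic submanifolds \citep{bcr}.

We first describe what can be computed when only the last layer is invariant.

\begin{theorem}\label{thm:upper}
Let $m\ge0$. A node function is realized on $\mathcal G_\Delta$ by a GNN-R with $m+1$ layers if and only if it depends only on the isomorphism type of the $(m+1)$-view. In that case it is realized by a piecewise analytic GNN-R with $m+1$ layers and width at most $\Delta^m+2$, in which only the last layer is ID-invariant. For membership in a triangle, two layers of width $\Delta$ suffice.
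\end{theorem}

In the construction, each hidden embedding lists the IDs seen so far, and one more coordinate records how they are connected. The next theorem shows that this list can hardly be compressed.

\begin{theorem}\label{thm:lower}
Let $k\ge3$ and $m=\lfloor (k-1)/2\rfloor$. Let $f$ be a node function that is zero on trees and nonzero at every node that lies on a $k$-cycle. If a piecewise analytic GNN-R with $L$ layers and width $d$ realizes $f$ almost surely on $\mathcal G_\Delta$, then
\[
d\ \ge\ c_k\,\frac{\Delta^m}{L^{m+4}\,(\log\Delta)^{2m+1}},
\]
where $c_k>0$ depends only on $k$.
\end{theorem}

The proof starts from a graph with nearly $\Delta^m$ overlapping $k$-cycles through each node, and regards its IDs as a periodic assignment on the covering tree. At each layer, the derivative of a node's history singles out $O(Ld)$ paths. If no other short path leads to the end of any of them, then periodic IDs and arbitrary IDs produce the same local range of histories, and the next layer cannot separate the two. We arrange this by passing to a cover that opens a few cycles near each path. The combinatorial core of the proof is that $O(L^2\log\Delta)$ cycles per path suffice, although an edge may lie on about $\Delta^{m-1}$ of them. If $d$ is small, some cycles remain after the last layer.

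The proof uses only that, for a fixed degree, a new embedding is a piecewise analytic function of the previous embeddings of the node and its neighbors. It therefore also covers mean, maximum and attention over neighbors. For realization under all distinct IDs it covers vector IDs too, by setting all but one coordinate to zero.

\begin{corollary}\label{cor:tight}
Fix $k\ge3$ and let $m=\lfloor (k-1)/2\rfloor$. The least number of layers that realizes membership in a $k$-cycle on $\mathcal G_\Delta$ is $m+1$. For every depth $L$ with $m+1\le L\le\Delta^{o(1)}$, the least width of a piecewise analytic realization is $\Delta^{m+o(1)}$ as $\Delta\to\infty$. The same holds for counting the $k$-cycles through a node.
\end{corollary}

In particular, the exponent in Theorem~\ref{thm:upper} is optimal for every $m$.

This cost is due to exactness. Suppose that the IDs are independent with a common density, and round them to $K$ equally likely intervals. A view with rounded IDs can be coded by one integer, so the construction of Theorem~\ref{thm:upper} can be run with width one. It is correct at $v$ unless two IDs in the view of $v$ are rounded to the same value, which has probability at most $(\Delta^{m+1}+1)^2/K$. Thus width one achieves every positive error probability, whereas zero error needs width $\Delta^{m-o(1)}$.

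\section{Conclusions}
Invariance at the last layer is compatible with every function that the depth of the network permits. Its cost is width that is polynomial in the degree, with exponent $\lfloor (k-1)/2\rfloor$ for $k$-cycles. Below the bound of Theorem~\ref{thm:lower}, no choice of weights gives both correct predictions and a vanishing ICON regularizer on all graphs of the given degree. Appendix~\ref{app:future} lists the questions that remain.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

The $(l+1)$-view of $v$ is the union of the edges at $v$ and the $l$-views of $v$ and its neighbors. By induction, $h_v^{(l)}$ depends only on the $l$-view and its IDs. Given two isomorphic $(m+1)$-views, give corresponding nodes the same IDs and extend to distinct IDs on each graph. The outputs agree, which proves necessity.

For sufficiency, note that an $l$-view has at most $\Delta^l+1$ nodes. For $1\le l\le m$, let $h_v^{(l)}$ consist of the increasing list of the IDs in the $l$-view, padded with zeros, and an integer that codes the rooted view with its nodes in this order. Let $h_v^{(m+1)}=f(G,v)$. The width is at most $\Delta^m+2$, and only the last layer is invariant. Since IDs are distinct, $h_v^{(l+1)}$ is determined by $h_v^{(l)}$ and the multiset of the neighbors' embeddings.

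To transmit this multiset, associate with a vector $h$ the polynomial $P_h(x)=\sum_i h_ix^i$, and let the message list the coefficients of $P_h^0,\dots,P_h^\Delta$. By Newton's identities, the sum of the messages determines $\prod_{u\sim v}(z-P_{h_u}(x))\in\R[x,z]$. By unique factorization it determines the multiset. So the required update is well defined on the inputs that occur, and we set it to zero elsewhere. For each of the finitely many ordered $(l+1)$-views, the input and the output of the update are polynomial functions of the increasing list of IDs. Polynomial images of semialgebraic sets are semialgebraic \citep{bcr}. Hence the update is semialgebraic, and so piecewise analytic.

For triangles, let $y_v=I_v+\mathbf 1[I_v\ge0]$. These numbers are distinct and nonzero. Take
\[
h_v^{(1)}=\Big(y_v,\ \sum_{u\sim v}y_u,\ \dots,\ \sum_{u\sim v}y_u^{\Delta-1}\Big)\in\R^\Delta .
\]
On an edge $uv$, subtract the powers of $y_v$ from the sums held by $u$. Newton's identities then give $\prod_{w\sim u,\,w\ne v}(1-y_wz)$, which has at most $\Delta-1$ factors. Do the same with $u$ and $v$ exchanged. The two polynomials have a common root exactly when $uv$ lies on a triangle. The second message is the indicator of this semialgebraic condition, and the update tests whether the sum is positive. \qed

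\subsection{Proof of Theorem~\ref{thm:lower}}

Besides the constant rank theorem, we use three standard results.

\begin{itemize}
\item A nonzero analytic function on a connected manifold vanishes only on a null set.
\item \emph{Planar separators} \citep{lt}. There is a constant $c_0\ge1$ such that, for every $s\ge1$, every planar graph on $n$ vertices has a set of at most $c_0n/\sqrt s$ vertices whose removal leaves components with at most $s$ vertices.
\item \emph{Van Kampen's lemma} \citep[Section 2]{mw}. A closed edge path in a simply connected combinatorial $2$-complex is the boundary path of a reduced disc diagram. Such a diagram is a finite contractible planar $2$-complex with a combinatorial map to the given complex. It is reduced if no two faces share an edge from which their boundaries map to the same closed path. The boundary path traverses each edge that lies on no face twice, in opposite directions.
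\end{itemize}

Set
\[
q=\Big\lfloor\frac{\Delta}{2k}\Big\rfloor,\quad t=\lceil\log_2q\rceil,\quad s=\lceil(2c_0kt)^2\rceil,\quad b=s+tL,\quad M=\big\lfloor2^{-k-4}(q/b)^m\big\rfloor .
\]
By decreasing $c_k$ we may assume that $q\ge16$. We show that the network fails if
\begin{equation}\label{eq:small}
2dtL^4<M .
\end{equation}
This suffices: otherwise $2^{-k-4}(q/b)^m\le3dtL^4$, and the theorem follows from $b=O_k(Lt^2)$. From now on assume \eqref{eq:small}, which implies $b\le q$.

\medskip\noindent\textbf{Step 1: many cycles with little overlap.}
Take $kq$ \emph{letters} $a_{i,j}$, with $1\le i\le k$ and $1\le j\le q$. Let $\Gamma$ be the free group on them, with identity $e$. Let $T$ be its Cayley tree, with an edge labeled $a$ from $g$ to $ga$ for each letter $a$. The degree of $T$ is $2kq\le\Delta$, and $\Gamma$ acts on $T$ by left translation.

A \emph{relator} is a word $a_{1,j_1}a_{2,j_2}\cdots a_{k,j_k}$. For a set $R'$ of relators, let $\lett(R')$ be the set of letters that it uses. For a set $\Sigma$ of letters, put
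\[
\rep_\Sigma(R')=k|R'|-|\lett(R')\setminus\Sigma| .
\]
When the relators are read one after another, this counts the letters that lie in $\Sigma$ or have been read before.

\begin{lemma}\label{lem:code}
There is a set $R$ of $M$ relators such that $\rep_\emptyset(R')\le(m-2/t)|R'|$ for all $R'\subseteq R$ with $|R'|\le b$.
\end{lemma}

\begin{proof}
Choose $M$ relators independently and uniformly. Fix $n$ of them, where $1\le n\le b$, and reveal their $kn$ letters in order. Each letter is a repeat with conditional probability at most $b/q$. So the probability of more than $(m-2/t)n$ repeats is at most
\[
2^{kn}(b/q)^{(m-2/t)n}\le\big(2^{k+2}(b/q)^m\big)^n,
\]
because $q^{2/t}\le4$. There are at most $M^n$ choices for each $n$, so the total failure probability is at most $\sum_{n\ge1}4^{-n}<1$. In a successful outcome the relators are distinct, since two equal ones would give $k>2m$ repeats.
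\end{proof}

Fix this $R$. A \emph{cell} is a pair $(g,r)\in\Gamma\times R$, viewed as the path in $T$ that starts at $g$ and reads $r$. Translations act on the first coordinate. For a set $S$ of cells, let $N(S)$ be the subgroup generated by the elements $grg^{-1}$ with $(g,r)\in S$. Call $S$ \emph{admissible} if it is invariant under $N(S)$.

For admissible $S$ and $N=N(S)$, let $X_S=N\backslash T$. This graph is covered by $T$. Its nodes are the cosets $Ng$, and its fundamental group is $N$. Each cell of $S$ maps to a closed path in $X_S$. This path is a $k$-cycle: the homomorphism $\Gamma\to\mathbb Z/k$ that sends every letter to $1$ vanishes on $N$ and separates the $k$ nodes of the path. Attaching a face along each of these cycles kills the generators of $N$, and so gives a simply connected complex.

\medskip\noindent\textbf{Step 2: isolating a path by deleting few cells.}
Say that $S$ \emph{isolates} a pair $(u,z)$ of nodes of $T$ if
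\[
\dist(u,z')\ge\dist(u,z)+3\qquad\text{for all }z'\in N(S)z\setminus\{z\}.
\]
We first choose the relators whose cells will be deleted.

\begin{lemma}\label{lem:closure}
For each reduced word $w$ with $|w|\le L$ there is a set $A(w)\subseteq R$ with $|A(w)|\le t|w|$ and the following property. Let $\Sigma(w)$ consist of the letters that occur in $w$, with either sign, or in $A(w)$. Then
\[
\rep_{\Sigma(w)}(R')\le(m-1/t)|R'|\qquad\text{for all }R'\subseteq R\setminus A(w)\text{ with }|R'|\le s .
\]
\end{lemma}

\begin{proof}
Let $W$ be the set of letters of $w$. Choose $A=A(w)$ to maximize $\rep_W(A)-(m-1/t)|A|$ among the subsets of $R$ of size at most $b$. The maximum is nonnegative, and by Lemma~\ref{lem:code} it is at most $|w|-|A|/t$. Hence $|A|\le t|w|$. For $R'$ as in the statement we have $|A\cup R'|\le b$ and $\rep_W(A\cup R')-\rep_W(A)=\rep_{\Sigma(w)}(R')$. Maximality gives the claim.
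\end{proof}

Consider a reduced diagram over the complex of Step 1. A relator contains each letter at most once, so no face lies on both sides of an edge. An edge of $X_S$ and a relator containing its label determine the closed path that reads this relator through the edge. Hence \emph{two faces that share an edge have different relators}.

\begin{lemma}\label{lem:tied}
Let $w$ be as above, and let $B$ be the set of faces of a reduced diagram whose relators are outside $A(w)$. Call an edge \emph{tied} if it lies on two faces of $B$, or if it lies on a face of $B$ and has its label in $\Sigma(w)$. If $B\ne\emptyset$, there are at most $m|B|-1$ tied edges.
\end{lemma}

\begin{proof}
Apply the separator theorem to the planar graph on $B$ in which faces that share an edge are adjacent. Make each remaining component a group, and each removed face a group of its own. Groups have at most $s$ faces, and at most $kc_0|B|/\sqrt s\le|B|/(2t)$ edges lie between different groups.

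Fix a group $C$ and a letter $a$. Let $n_1\ge n_2\ge\cdots$ be the multiplicities in $C$ of the relators that contain $a$. If $a\in\Sigma(w)$, at most $n_1+n_2+\cdots$ edges labeled $a$ lie on faces of $C$. If $a\notin\Sigma(w)$, at most $n_2+n_3+\cdots$ edges labeled $a$ lie between two faces of $C$, because at least one of the two faces does not carry the first relator.

Let $R_j$ be the set of relators that occur at least $j$ times in $C$. The sum of these bounds over all letters equals $\sum_{j\ge1}\rep_{\Sigma(w)}(R_j)$. By Lemma~\ref{lem:closure}, it is at most $(m-1/t)\sum_j|R_j|=(m-1/t)|C|$. Summing over the groups and adding the edges between them gives at most $(m-1/(2t))|B|<m|B|$ tied edges.
\end{proof}

\begin{lemma}\label{lem:isolate}
Let $S$ be admissible, and let $w=u^{-1}z$ have length at most $L$. Suppose that no cell of $S$ with relator in $A(w)$ shares an edge with the path from $u$ to $z$. Then $S$ isolates $(u,z)$.
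\end{lemma}

\begin{proof}
Suppose not. Then $X_S$ has two non-backtracking paths $p,p'$ with the same ends and different labels, such that $|p'|\le|p|+2$ and $p$ is the image of a possibly trivial subpath of the path from $u$ to $z$. Choose such a pair with $|p|$ minimal, and take a reduced diagram with boundary $p\,p'^{-1}$. It has a face, since the labels of $p$ and $p'$ differ in $\Gamma$.

No edge of the diagram is traversed twice by $p$. Otherwise the part of $p$ between the two traversals would be closed and nontrivial, and together with the trivial path it would contradict minimality. So each edge of $p$ that lies on no face is also traversed by $p'$. Let $x$ and $x'$ be the numbers of edges of $p$ and of $p'$ that lie on a face. Then
\[
|p'|-|p|\ge x'-x .
\]

If $x>0$, define $B$ and the tied edges using $w$. By the hypothesis and the $N(S)$-invariance of $S$, every face along $p$ belongs to $B$. So $B\ne\emptyset$, and the $x$ edges are tied. If $x=0$, define them using the empty word instead, so that $B$ consists of all faces.

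In either case, let $y$ be the number of edges that lie between two faces, at least one of which is in $B$. These edges are tied, since a face outside $B$ has all its labels in $\Sigma(w)$. Lemma~\ref{lem:tied} gives $x+y\le m|B|-1$. Counting the sides of the faces in $B$ gives $k|B|\le x+x'+2y$. As $k\ge2m+1$,
\[
x'-x\ \ge\ k|B|-2(x+y)\ \ge\ (k-2m)|B|+2\ \ge\ 3,
\]
a contradiction.
\end{proof}

For $z=u$ the hypothesis is vacuous. So distinct nodes in one coset are at distance at least three in $T$, and every $X_S$ is a simple $2kq$-regular graph.

\medskip\noindent\textbf{Step 3: derivatives of the network on the tree.}
Run the network on $T$ with any assignment $I\in\R^\Gamma$, allowing repeated values. Define the \emph{history} and the \emph{star} of $v$ at time $l$ by
\[
\tau_v^l=\big(h_v^{(0)},\dots,h_v^{(l)}\big),\qquad \sigma_v^l=\big(\tau_u^l:\ u=v\text{ or }u\sim v\big).
\]
These are functions of the IDs within distance $l$ and $l+1$ of $v$, respectively. Neighborhoods, derivatives and null sets refer to the finitely many coordinates involved. The history $\tau_v^{l+1}$ is a piecewise analytic function of $\sigma_v^l$.

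Call $I$ \emph{$l$-regular} if, for all $v$ and all $j\le l$, the map $\sigma_v^j$ is analytic and has constant rank near $I$. We write $D$ for the derivative and call $\xi\in\R^\Gamma$ a \emph{variation}. Given a finite subtree $K$, the \emph{territory} of $y\in K$ is the set of nodes whose nearest node in $K$ is $y$. Let $\xi^y$ agree with $\xi$ on this territory and vanish elsewhere.

\begin{lemma}\label{lem:split}
Let $I$ be $(l-1)$-regular, and let every $\tau_v^l$ be analytic near $I$. For each finite subtree $K$, the following hold at $I$ and at all assignments near it.
\begin{enumerate}
\item[(a)] For $j\le l$, we have $D\tau_y^j(\xi)=0$ for all $y\in K$ if and only if $D\tau_y^j(\xi^y)=0$ for all $y\in K$.
\item[(b)] If these conditions hold and $j<l$, then $D\tau_y^{j+1}(\xi)=D\tau_y^{j+1}(\xi^y)$ for all $y\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i<l$, the map $\tau_z^{i+1}$ is constant on the fibers of the constant-rank map $\sigma_z^i$. Hence
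\begin{equation}\label{eq:ker}
\ker D\sigma_z^i\subseteq\ker D\tau_z^{i+1}.
\end{equation}
Suppose that $j<l$ and $D\tau_y^j(\xi^y)=0$. The only node of the territory of $y$ that can have a neighbor outside it is $y$. So \eqref{eq:ker} and induction on $i\le j+1$ give $D\tau_z^i(\xi^y)=0$ for all $z$ outside this territory. Since $\xi=\sum_y\xi^y$, the second condition in (a) implies the identity in (b).

Now (a) follows by induction on $j$, the case $j=0$ being clear. Either condition at time $j+1$ implies the same condition at time $j$, and hence both conditions at time $j$. The identity in (b) then makes the two conditions at time $j+1$ equivalent.

We needed \eqref{eq:ker} only for nodes within distance $l$ of $K$, so the argument applies on a neighborhood of $I$.
\end{proof}

For adjacent $u$ and $v$, let $T_{u|v}$ be the component of $u$ after the edge $uv$ is removed.

\begin{lemma}\label{lem:rank}
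Let $I$ be $l$-regular. Suppose that for all adjacent $u,v$ the maps $(\tau_u^{l+1},\tau_v^l)$ and $(\tau_u^l,\tau_v^l)$ are analytic and have constant rank near $I$. Then $I$ is $(l+1)$-regular.
\end{lemma}

\begin{proof}
Fix $v$. The map $\sigma_v^{l+1}$ is analytic near $I$. Work at any assignment near $I$, and for $u\sim v$ let $Z_u$ be the space of variations supported on $T_{u|v}$ that lie in $\ker D\tau_u^l$.

Apply Lemma~\ref{lem:split}, with $l+1$ in place of $l$, to the subtree formed by $v$ and its neighbors. It shows that $\ker D\sigma_v^l=\bigoplus_uZ_u$, and that the image of this space under $D\sigma_v^{l+1}$ has dimension $\sum_u\dim D\tau_u^{l+1}(Z_u)$. Applied to the edge $uv$, it shows that $D\tau_u^{l+1}(Z_u)$ is also the image of $\ker D(\tau_u^l,\tau_v^l)$ under $D\tau_u^{l+1}$. Therefore
\[
\rank D\sigma_v^{l+1}=\rank D\sigma_v^l+\sum_{u\sim v}\Big(\rank D(\tau_u^{l+1},\tau_v^l)-\rank D(\tau_u^l,\tau_v^l)\Big).
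\]
The right side is constant near $I$.
\end{proof}

Say that $S$ is \emph{$l$-full} at an $l$-regular assignment $I$ if, for every $v$, the $N(S)$-invariant variations have the same image under $D\sigma_v^l$ as all variations do. A star can have rank of order $\Delta Ld$. The next lemma shows that $O(Ld)$ isolated pairs per node nevertheless suffice for fullness.

\begin{lemma}\label{lem:pivots}
Let $I$ be $l$-regular, with $l<L$. For each $u$ there is a set $Q_u$ of at most $2Ld$ nodes within distance $l$ of $u$, such that every admissible $S$ that isolates all pairs $(u,z)$ with $z\in Q_u$ is $l$-full at $I$. The sets $Q_u$ are given by a Borel rule in $I$ that commutes with translations.
\end{lemma}

\begin{proof}
The columns of $D\tau_u^l$ are indexed by the nodes $z$ within distance $l$ of $u$. Order them by decreasing distance from $u$, breaking ties by a fixed order on the words $u^{-1}z$. Let $P_u$ be the set of nodes whose column is not in the span of the earlier columns. Then $|P_u|=\rank D\tau_u^l\le1+ld\le Ld$.

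For $v\sim u$, define $P_{u|v}$ in the same way, using only the columns in $T_{u|v}$. Then $P_u\cap T_{u|v}\subseteq P_{u|v}$ and $|P_{u|v}|\le|P_u|$, so
\[
|P_{u|v}\setminus P_u|\le|P_u\setminus T_{u|v}| .
\]
The sets $P_u\setminus T_{u|v}$ are disjoint for different $v$. Hence $Q_u=\bigcup_{v\sim u}P_{u|v}$ has at most $2|P_u|$ elements.

Suppose that $S$ isolates all the pairs, but fullness fails at $v$. Then some nonzero vector $\lambda=(\lambda_z)$ in the row space of $D\sigma_v^l$ annihilates all $N(S)$-invariant variations. So $\lambda$ sums to zero on every coset $N(S)z$, and in particular its support is not $\{v\}$.

Let $n\ge1$ be the largest distance from $v$ to a node of the support. Choose $u\sim v$ such that this distance is attained in $T_{u|v}$. Let $z$ be the first node of the support in $T_{u|v}$, in the order of $u$. Then $\dist(u,z)=n-1$.

We claim that $z\in P_{u|v}$. Otherwise some $\xi\in\ker D\tau_u^l$ has $\xi_z=1$ and is supported on $z$ and earlier nodes of $T_{u|v}$. By Lemma~\ref{lem:split}(a), $\xi\in\ker D\sigma_v^l$. This is impossible, since $\langle\lambda,\xi\rangle=\lambda_z\ne0$.

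Since $\lambda$ sums to zero on $N(S)z$, its support contains another node $z'$ of this coset. Then $\dist(u,z')\le n+1=\dist(u,z)+2$, which contradicts the isolation of $(u,z)$.
\end{proof}

\medskip\noindent\textbf{Step 4: induction over the layers.}
Let $J$ be any nonempty open interval. Call $(S,I)$ \emph{$l$-good} if $S$ is admissible, the assignment $I\in J^\Gamma$ is $N(S)$-invariant and $l$-regular, and $S$ is $l$-full at $I$.

\begin{lemma}\label{lem:process}
For each $0\le l<L$ there is a random pair $(S,I)$ with a translation-invariant law that is almost surely $l$-good and satisfies
\[
\mathbb E\,\big|\{r:(e,r)\in S\}\big|\ \ge\ M-2l\,dtL^3 .
\]
\end{lemma}

\begin{proof}
\underline{Base step.} Take $S=\Gamma\times R$ and a constant $I$. The map $\sigma_v^0$ lists the IDs of $v$ and its neighbors. These nodes lie in distinct cosets, so the pair is $0$-good.

\underline{Inductive step: perturbing the IDs.} Let $(S,I)$ be the pair for some $l<L-1$, and write $N=N(S)$. In the space of assignments on the radius-$L$ ball around $v$, consider the open set on which $\sigma_v^0,\dots,\sigma_v^l$ are analytic with locally constant rank. Let $\rho_v>0$ be the minimum of $1$ and the sup-norm distance from $I$ to the complement of this set. Put
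\[
\varepsilon_z=\min\Big(\dist(I_z,\R\setminus J),\ \min_{v:\,\dist(v,z)\le L}\rho_v\Big),\qquad I'_z=I_z+\varepsilon_zU_{Nz}.
\]
Here, conditionally on $(S,I)$, the variables $U_{Nz}$ are independent and uniform on $(-1,1)$, one for each coset. The numbers $\varepsilon_z$ depend on $I$ by a Borel rule that commutes with translations. So $I'\in J^\Gamma$ is $N$-invariant, and $(S,I')$ has a translation-invariant law. By the choice of $\varepsilon_z$, the assignment $I'$ is $l$-regular.

We claim that $I'$ is almost surely $(l+1)$-regular. We use the following observation: the restriction of a piecewise analytic map $\psi$ to an analytic submanifold $Y$ is analytic and has constant rank near almost every point of $Y$. Indeed, consider an equation $g=0$ of a piece with open set $O$. On each component of $Y\cap O$ it holds either identically or on a null set. Outside countably many null sets, a piece that contains a point of $Y$ therefore contains a neighborhood of that point in $Y$. The rank of an analytic map is locally constant outside a further null set.

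Now condition on $(S,I)$ and fix $v$. Let $E$ be the set of $N$-invariant assignments on the radius-$L$ ball around $v$ that are at distance less than $\rho_v$ from $I$. It is a convex open subset of a linear space, and the restriction of $I'$ to the ball has a density on it. By fullness, $\sigma_v^l|_E$ has the same rank as $\sigma_v^l$ at $I$. By analyticity, this holds at almost every point of $E$. Near each such point, both maps are submersions into the same analytic submanifold $Y$.

Preimages of null sets under submersions are null, and countably many of these neighborhoods suffice. So for a given piecewise analytic $\psi$, almost surely $\psi|_Y$ is analytic with constant rank near $\sigma_v^l(I')$. Then $\psi\circ\sigma_v^l$ is analytic with constant rank near $I'$ \emph{in the space of all assignments}. Each map in the hypothesis of Lemma~\ref{lem:rank} has the form $\psi\circ\sigma_u^l$, and there are countably many of them. That lemma proves the claim.

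\underline{Inductive step: deleting cells.} Take the sets $Q_u$ of Lemma~\ref{lem:pivots} for $I'$ and time $l+1$. For each $z\in Q_u$, let $u$ \emph{mark} every cell that has its relator in $A(u^{-1}z)$ and shares an edge with the path from $u$ to $z$. An edge and a relator determine at most one cell. So $u$ marks at most $2Ld\cdot tL\cdot L=2dtL^3$ cells. Let $S'$ be $S$ without the marked cells.

The marking commutes with translations and depends only on $I'$, which is $N$-invariant. Hence $S'$ is $N$-invariant. Since $N(S')\subseteq N$, the set $S'$ is admissible and $I'$ is $N(S')$-invariant. By Lemmas~\ref{lem:isolate} and~\ref{lem:pivots}, $S'$ is $(l+1)$-full at $I'$. Thus $(S',I')$ is almost surely $(l+1)$-good, and its law is translation-invariant.

Finally, let $\mu(u,g)$ be the expected number of cells starting at $g$ that $u$ marks. By invariance of the law,
\[
\sum_{u\in\Gamma}\mu(u,e)=\sum_{u\in\Gamma}\mu(e,u^{-1})\le2dtL^3 .
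\]
This bounds the expected number of deleted cells that start at $e$.
\end{proof}

\medskip\noindent\textbf{Step 5: two graphs that the network confuses.}
By Lemma~\ref{lem:process} and \eqref{eq:small}, there is an $(L-1)$-good pair $(S,I)$ such that $S$ contains a cell starting at $e$. Let $G_0$ be the ball of radius $L+k$ around $e$ in $T$. Let $G_1$ be the induced ball of the same radius around $o=N(S)e$ in $X_S$. Both graphs belong to $\mathcal G_\Delta$. The first is a tree, and in the second $o$ lies on a $k$-cycle. So $f(G_0,e)=0\ne f(G_1,o)$.

The output at $e$ in $G_0$ is $\psi(\sigma_e^{L-1})$, where $\psi$ is the last layer. Since $T$ covers $X_S$, the output at $o$ in $G_1$ is the same expression, evaluated on the $N(S)$-invariant lift of the IDs. By goodness, $\sigma_e^{L-1}$ and its restriction to the invariant assignments are, near $I$, submersions into the same manifold $Y$.

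If the network is correct almost everywhere on $J^{V(G_0)}$, then $\psi=0$ almost everywhere on a neighborhood of $\sigma_e^{L-1}(I)$ in $Y$. The output at $o$ is then zero almost everywhere on a nonempty open subset of $J^{V(G_1)}$, and this output is wrong. As $J$ was arbitrary, the network does not realize $f$ almost surely. \qed

\subsection{Proof of Corollary~\ref{cor:tight}}
Since $k\le2m+2$, every $k$-cycle through $v$ lies in the $(m+1)$-view of $v$. Theorem~\ref{thm:upper} therefore gives $m+1$ layers of width at most $\Delta^m+2$ for both tasks, and further layers can copy the output. Since $k\ge2m+1$, the $m$-view of a node of the cycle $C_k$ is a path rooted at its center. The same view occurs in a tree, so $m$ layers do not suffice. For $L\le\Delta^{o(1)}$, Theorem~\ref{thm:lower} gives width at least $\Delta^{m-o(1)}$. \qed

\section{Future work}\label{app:future}
At constant depth our bounds differ by a power of $\log\Delta$, and we have not optimized the power of $L$. The trade-off at depths polynomial in $\Delta$ remains open, as does the width exponent of a general subgraph. Our lower bound concerns node predictions made by local message passing. Its hard instances have $\Delta^{O(L+k)}$ nodes, and the proof does not cover global readouts.

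\end{document}
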